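# Computing joint generalized eigenvalues without eigenvalue gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algebraic methods for the canonical polyadic decomposition read the joint generalized eigenvalues of a tensor from its subpencils. They rely on gaps between pencil eigenvalues, and these gaps can close as the rank grows. We show that the joint spectrum can be computed with no gap at all.

Let an $R\times R\times K$ tensor have invertible factor matrices $A,B$ and a third factor matrix with unit columns. Add arbitrary noise whose mode-2 unfolding has spectral norm at most a known $\nu$. We give a randomized algorithm, polynomial time in exact arithmetic, which finds the set of joint generalized eigenvalues within Hausdorff distance $O(\nu/(\sigma_{\min}(A)\sigma_{\min}(B)))$. This is the Bauer–Fike bound up to an absolute constant, however the eigenvalues cluster.

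The main ingredient is a recursive algorithm for Hermitian matrices which need not be close to commuting. For every fixed $\eta>0$, it approximates the joint pseudospectra of any number of such matrices in polynomial time. The error in the residual is a factor $1+\eta$ plus an exponentially small term.

## 1. Introduction

The canonical polyadic decomposition (CPD) writes a tensor as a minimal sum of rank one terms. When two factor matrices are invertible, the columns of the third are the joint generalized eigenvalues of the frontal slices. Joint eigenvalue problems of this kind also occur in polynomial root finding and in multiparameter eigenvalue problems.

The classical approach keeps two linear combinations of the slices and diagonalizes the resulting pencil. This reduction is unstable [2]. Evert, Vandecappelle and De Lathauwer [7] improve on it with the generalized eigenspace decomposition (GESD), which splits a pencil only at its large eigenvalue gaps and then recurses with new pencils. They bound the noise that one split survives by a Bauer–Fike argument. They close by noting that usable gaps should not be expected at high rank, and they leave this difficulty open.

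The difficulty cannot be removed by a better choice of pencil. We show in Section 4 that even the best subpencil can lose a factor $R$, up to logarithms. One would like to work in the joint spectrum itself, where the Bauer–Fike argument loses nothing. However, a noisy tensor with three or more slices generally has no joint eigenvalues. One must search for approximate ones, and a grid search takes time exponential in $K$.

We carry out this search in polynomial time. As in GESD, a recursion divides the spectrum into smaller pieces and compresses to an eigenspace for each piece. Our pieces may overlap, so no gap is needed, either in a pencil or in the joint spectrum.

### 1.1. Notation and definitions

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Euclidean and matrix spectral norms, $M^*$ for the conjugate transpose, and $\preceq$ for the positive semidefinite order. A **density matrix** is a positive semidefinite matrix of trace one. The **chordal metric** between the spans of unit vectors is $\chi(u,v)=(1-|u^*v|^2)^{1/2}$. All constants hidden by $O(\cdot)$ are absolute.

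For a tensor $\mathcal M$ with frontal slices $M_1,\dots,M_K$, set $\mathcal M(c)=\sum_k\bar c_kM_k$ and
$$\|\mathcal M\|_{[2]}^2=\max_{\|x\|=1}\sum_k\|M_kx\|^2,\qquad \|\mathcal M\|_{[1]}^2=\max_{\|y\|=1}\sum_k\|M_k^Ty\|^2 .$$
These are the spectral norms of the mode-2 and mode-1 unfoldings. They lie between the tensor spectral norm $\|\mathcal M\|_{\rm sp}=\max_{\|c\|=1}\|\mathcal M(c)\|$ and the Frobenius norm.

Running times refer to exact arithmetic. Gaussian samples, elementary functions and Hermitian eigendecompositions count as basic operations.

### 1.2. Joint generalized eigenvalues and main results

Throughout, $R,K\ge2$ and
$$\mathcal T=[\![A,B,C]\!]=\sum_{r=1}^Ra_r\otimes b_r\otimes c_r\in\mathbb K^{R\times R\times K},$$
where $A,B$ are invertible and $\|c_r\|=1$. The spans of the $c_r$ are the **joint generalized eigenvalues** (JGE values) of $\mathcal T$: the $r$th column $x$ of $B^{-T}$ satisfies $T_kx=c_{kr}a_r$ for all $k$. They may be arbitrarily close, or equal. We observe
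$$\mathcal Y=\mathcal T+\mathcal N,\qquad\|\mathcal N\|_{[2]}\le\nu,\tag{1.1}$$
with $\nu>0$, and we set
$$\sigma=\sigma_{\min}(A)\sigma_{\min}(B),\qquad\epsilon=\nu/\sigma .$$

The **joint pseudospectrum** $\Lambda_\nu(\mathcal Y)$ consists of the unit vectors $c$ such that $\sum_k\|Y_kx-c_ky\|^2\le\nu^2$ for some unit $x$ and some $y$. It contains every $c_r$.

**Theorem 1.1.** *There are an absolute constant $\gamma$ and a randomized algorithm with the following properties. Given $\mathcal Y$ and $\nu$ satisfying (1.1), it runs in time polynomial in $R$, $K$ and $\log(2+\|\mathcal Y\|_F/\nu)$. It returns a set $Z$ of at most $R$ unit vectors and a radius $\theta$ such that:*

1. *Every element of $\Lambda_\nu(\mathcal Y)$, and so every $c_r$, is within chordal distance $\theta$ of $Z$. Every element of $Z$ is within $\theta+3\epsilon$ of some $c_r$.*
2. *With probability at least $0.99$, one has $\theta\le\gamma\epsilon$.*

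The algorithm does not need to know $\sigma$, and the enclosure in item 1 holds on every run. The order $\epsilon$ is optimal; see Remark 4.2.

For ordinary joint eigenvalues we obtain the classical form of the Bauer–Fike bound, with no dependence on the size or number of the matrices.

**Corollary 1.2.** *Let $M_k=UD_kU^{-1}+E_k\in\mathbb K^{R\times R}$ for $k=1,\dots,d$, where the $D_k$ are diagonal and $\|\sum_kE_k^*E_k\|\le\nu^2$. From the $M_k$ and $\nu$ one can compute, in randomized polynomial time, at most $R$ points of $\mathbb K^d$. With probability at least $0.99$, their Euclidean Hausdorff distance from the joint eigenvalues of $(D_1,\dots,D_d)$ is $O(\|U\|\|U^{-1}\|\nu)$.*

A rank one term is stable only if its own JGE value is isolated. Nothing has to be assumed about the gaps among the others.

**Corollary 1.3.** *Assume also that $\|\mathcal N\|_{[1]}\le\nu$, and put $\delta_r=\min_{j\ne r}\chi(c_r,c_j)$. In polynomial time one can attach to each $z\in Z$ a tensor $\hat{\mathcal T}_z$ of rank at most one with the following property, for an absolute constant $\gamma'$. If $\theta\le\gamma\epsilon$, $\delta_r\ge\gamma'\epsilon$ and $\chi(z,c_r)\le\theta$, then*
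$$\big\|(\hat{\mathcal T}_z-a_r\otimes b_r\otimes c_r)\cdot_1A^{-1}\cdot_2B^{-1}\big\|_F=O(\epsilon/\delta_r).$$

For Hermitian matrices we need no low-rank model. Given Hermitian $H_1,\dots,H_d$, a unit vector $w$ and $z\in\mathbb R^d$, put
$$\operatorname{res}(w,z)=\Big(\sum_i\|H_iw-z_iw\|^2\Big)^{1/2},\qquad\operatorname{res}(z)=\min_{\|w\|=1}\operatorname{res}(w,z).$$
The sublevel sets of $\operatorname{res}(z)$ are the quadratic pseudospectra of [4].

**Theorem 1.4.** *Let $H_1,\dots,H_d$ be arbitrary Hermitian $n\times n$ matrices with $n\ge2$, and put $S=\sum_iH_i^2$. Let $0<\eta\le1$ and $\nu_0>0$. In time $n^{O(1/\eta^4)}\operatorname{poly}(d,\log(2+\|S\|/\nu_0^2))$, a randomized algorithm finds a finite set $W$ of unit vectors such that, with probability at least $0.99$,*
$$\min_{w\in W}\operatorname{res}(w,z)\le(1+\eta)\operatorname{res}(z)+\nu_0\qquad\text{for all }z\in\mathbb R^d .$$

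For fixed $w$ the best $z$ is $(w^*H_iw)_i$. The theorem therefore gives a polynomial-time approximation scheme for $\min_z\operatorname{res}(z)$, up to the additive term $\nu_0$. This number is the Frobenius distance to the nearest tuple of matrices with a common eigenvector. Its square is the least total variance of the observables $H_i$, that is, the optimal constant in their uncertainty relation.

### 1.3. Earlier work

Bauer–Fike bounds for JGE values are developed in [6]. The pencil bounds in [6, 7] certify that well-separated eigenvalues stay apart. The robust analysis of the pencil method in [3] requires separated $c_r$ and inverse polynomial noise. Vempala and Xiao [22] had used recursion at the largest gap for orthogonal decompositions.

Ma, Shi and Steurer [16] decompose symmetric tensors with orthonormal components under noise of constant unfolding norm. Their JGE values are mutually orthogonal. He and Kressner [11] prove gap-free bounds for nearly commuting symmetric matrices, and [12] treats nonsymmetric joint eigenvalues. Both use one random linear combination, and their bounds depend on the dimensions. The residual in Theorem 1.4 is minimized locally in [15], and globally for a small number of matrices in [19]. We know of no earlier polynomial-time guarantee for either problem that is free of both gaps and dimensional factors.

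Several of our tools are borrowed. The walk in Section 2.1 combines stochastic localization [5] with matrix exponential weights [21]. Gaussian rounding with inverse polynomial success probability, and constraints that exclude components already found, appear in [16]. Section 2.4 is an algorithmic form of Sudakov's covering argument. The relaxation in Section 3 uses the partial transpose test [18] and the reduction criterion [13]. In the noiseless case, the link between that test and commuting normal matrices goes back to [14].

### 1.4. Guide to the reader

Section 2 gives the recursion for Hermitian matrices and proves Theorem 1.4. Section 3 reduces the tensor problem to the Hermitian one and proves Theorem 1.1 and its corollaries. Section 4 compares the result with what one subpencil can achieve.

## 2. The recursive algorithm for Hermitian matrices

A **system of order $n\ge2$** is a tuple $(H_1,\dots,H_d;S)$ of Hermitian matrices of common size at most $n$, with $\sum_iH_i^2\preceq S$. For $z\in\mathbb R^d$ put
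$$H(z)=\sum_iz_iH_i,\qquad S(z)=S-2H(z)+\|z\|^2I .$$
A unit vector $w$ has **mean** $\mu(w)=(w^*H_iw)_i$ and **spread** $s(w)=(w^*Sw-\|\mu(w)\|^2)^{1/2}$. For a density matrix $G$ we also write $\mu(G)=(\operatorname{tr}GH_i)_i$. We extend the residual to systems by
$$\operatorname{res}(w,z)^2=w^*S(z)w=s(w)^2+\|\mu(w)-z\|^2 .\tag{2.1}$$

By Cauchy–Schwarz, $H(z)^2\preceq\|z\|^2S$. The **translate** $(H_1-z_1I,\dots,H_d-z_dI;S(z))$ is again a system. It has the same spreads, and its means are shifted by $-z$. Define
$$\mathscr M_\nu=\{\mu(w):s(w)\le\nu\}.$$

**Proposition 2.1.** *Given a system of order $n$, $\nu>0$ and $0<p<1$, one can compute at most $3n^2$ points such that, with probability at least $1-p$, every point of $\mathscr M_\nu$ is within $1000\nu$ of one of them. The time is polynomial in $n$, $d$, $\log(2+\|S\|/\nu^2)$ and $\log(2/p)$.*

By (2.1), every $z$ with $\operatorname{res}(z)\le\nu$ is then within $1001\nu$ of one of these points.

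The proof has two parts. A random walk lands near any prescribed point of $\mathscr M_\nu$ with probability at least $1/(3n^2)$, whatever $d$ is. The walk is long when $\|S\|/\nu^2$ is large, so we apply it recursively on eigenspaces where the corresponding ratio is bounded.

### 2.1. A random walk

We use three standard inequalities. The first is a consequence of Lieb's concavity theorem [20, Corollary 3.3 and Lemma 4.3]: for Hermitian $M,X_i$ and independent standard Gaussians $g_i$,
$$\mathbb E\operatorname{tr}\exp\Big(M+\sum_ig_iX_i\Big)\le\operatorname{tr}\exp\Big(M+\tfrac12\sum_iX_i^2\Big).\tag{2.2}$$
The second is the Golden–Thompson inequality $\operatorname{tr}e^{M+X}\le\operatorname{tr}(e^Me^X)$. The third is Hoeffding's bound $\mathbb Ee^{\xi-\mathbb E\xi}\le e^{b^2/2}$ for $|\xi|\le b$. We also use that $\operatorname{tr}\exp$ is monotone for $\preceq$.

Given $\beta>0$, set $t=\log n/(2\beta^2)$, $J=\max\{1,\lceil8t\|S\|\rceil\}$ and $h=t/J$. Start at $y_0=0$. For $j=0,\dots,J-1$ put
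$$M_j=H(y_j)-\tfrac{jh}2S,\qquad G_j=\frac{e^{M_j}}{\operatorname{tr}e^{M_j}},\qquad m_j=\mu(G_j),\qquad y_{j+1}=y_j+hm_j+\sqrt h\,g_j,$$
where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^d$. The **walk with parameter $\beta$** returns $\bar m=J^{-1}\sum_jm_j$.

**Lemma 2.2.** *For each $\mu\in\mathscr M_\beta$, one has $\|\bar m-\mu\|\le5\beta$ with probability at least $1/(3n^2)$.*

*Proof.* Write $\mu=\mu(w)$ with $s(w)\le\beta$. Let $\mathbb Q$ be the law of $(y_1,\dots,y_J)$. Let $\mathbb P$ be the law obtained by replacing the drift $hm_j$ with $h\mu$, where $m_j$ remains the same function of $y_j$. Put $e_j=m_j-\mu$. By the chain rule, the relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is
$$D=\frac h2\sum_{j<J}\mathbb E_{\mathbb P}\|e_j\|^2 .$$

We bound $D$ with a potential. For $0\le j\le J$ set
$$L_j=H(y_j)-\tfrac{jh}2S-\big(\langle\mu,y_j\rangle-\tfrac{jh}2\|\mu\|^2\big)I,\qquad F_j=\log\operatorname{tr}e^{L_j}.$$
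Then $F_0\le\log n$ and $F_J\ge w^*L_Jw=-ts(w)^2/2\ge-\frac14\log n$. Under $\mathbb P$,
$$L_{j+1}=L_j-\tfrac h2S(\mu)+\sqrt h\big(H(g_j)-\langle m_j,g_j\rangle I\big)+\sqrt h\langle e_j,g_j\rangle I .$$
Condition on the past. The last term adds a scalar of mean zero to $F_{j+1}$. Apply Jensen's inequality and (2.2) to the rest, using $\sum_i(H_i-m_{j,i}I)^2\preceq S(m_j)$. This gives
$$\mathbb E_{\mathbb P}[F_{j+1}\mid y_j]\le\log\operatorname{tr}\exp\Big(L_j+\tfrac h2\big(S(m_j)-S(\mu)\big)\Big).$$
We have
$$S(m_j)-S(\mu)=-2\big(H(e_j)-\langle m_j,e_j\rangle I\big)-\|e_j\|^2I .$$
By Golden–Thompson, the preceding bound is therefore at most
$$F_j-\tfrac h2\|e_j\|^2+\log\operatorname{tr}\Big(G_j\,e^{-h(H(e_j)-\langle m_j,e_j\rangle I)}\Big).$$
The spectral distribution of $H(e_j)$ in the state $G_j$ has mean $\langle m_j,e_j\rangle$, and its values are bounded in modulus by $\|S\|^{1/2}\|e_j\|$. By Hoeffding's bound, the last term is at most $h^2\|S\|\|e_j\|^2/2\le h\|e_j\|^2/16$. Summing over $j$ gives $\frac78D\le\frac54\log n$, so $D\le\frac32\log n$.

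By convexity, $\mathbb E_{\mathbb P}\|\bar m-\mu\|^2\le2D/t\le6\beta^2$. Hence the event $E=\{\|\bar m-\mu\|\le5\beta\}$ has $\mathbb P(E)\ge3/4$. The data processing inequality gives $D\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$. Thus $\mathbb Q(E)\ge2^{-4/3}n^{-2}\ge1/(3n^2)$. ∎

The next lemma passes from one target to all targets.

**Lemma 2.3.** *Suppose that, for each point of a set $\mathscr M\subset\mathbb R^d$, a random vector falls within $b$ of that point with probability at least $q$. Then any subset of $\mathscr M$ with pairwise distances greater than $2b$ has at most $1/q$ elements. With probability at least $1-p$, the balls of radius $3b$ about $\lceil q^{-1}\log(1/(qp))\rceil$ independent samples cover $\mathscr M$.*

*Proof.* The $b$-balls about such a subset are disjoint, and each has probability at least $q$. Take a maximal such subset. By a union bound, the samples hit all of its $b$-balls except with probability $p$. Every point of $\mathscr M$ is within $2b$ of the subset. ∎

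### 2.2. Compression to an eigenspace

The following truncation does not require a spectral gap at the cutoff.

**Lemma 2.4.** *Let $0<\beta\le\theta$ and $\Theta=6\theta^3/\beta^2$. Let the columns of $U$ be an orthonormal basis for the spectral subspace of $S$ belonging to $[0,\Theta^2]$. If $\|\mu(w)\|\le\theta$ and $s(w)\le\beta$, then $(U^*H_1U,\dots,U^*H_dU;U^*SU)$ is a system which has a vector of spread at most $2\beta$ and mean within $\beta$ of $\mu(w)$.*

*Proof.* It is a system because $(U^*H_iU)^2\preceq U^*H_i^2U$. Vectors in the range of $U$ keep their means and spreads.

Let $P=UU^*$. Since $w^*Sw\le2\theta^2$, we have $\|(I-P)w\|\le\sqrt2\theta/\Theta<1$. The vector $\tilde w=Pw/\|Pw\|$ satisfies $\|w-\tilde w\|\le2\theta/\Theta$. It also satisfies $\tilde w^*S\tilde w\le w^*Sw$, since only the largest eigenvalues were removed. For a unit $e\in\mathbb R^d$,
$$|\langle e,\mu(w)-\mu(\tilde w)\rangle|\le\|w-\tilde w\|\big(\|H(e)w\|+\|H(e)\tilde w\|\big)\le\frac{4\sqrt2\,\theta^2}\Theta\le\frac{\beta^2}\theta\le\beta .$$
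Finally,
$$s(\tilde w)^2\le s(w)^2+\|\mu(w)\|^2-\|\mu(\tilde w)\|^2\le\beta^2+2\theta\cdot\frac{\beta^2}\theta=3\beta^2.\qquad∎$$

### 2.3. Proof of Proposition 2.1

> **Algorithm 1 (recursive covering).** Start with $Z=\{0\}$ and $\theta=\|S\|^{1/2}$. While $\theta>1000\nu$, put $\beta=\theta/1000$ and do the following.
>
> 1. For each $z\in Z$, translate the system by $z$ and compress it as in Lemma 2.4. If the subspace is nonzero, draw independent samples from the walk with parameter $2\beta$, and add $z$ to each.
> 2. Discard each sample $m$ with $\operatorname{res}(m)>34\beta$. Replace each remaining $m$ by the mean of a lowest eigenvector of $S(m)$.
> 3. Replace $Z$ by a maximal subset of these means with pairwise distances greater than $340\beta$. Halve $\theta$.

*Proof.* We show by induction that $|Z|\le3n^2$ and that the $\theta$-balls about $Z$ cover $\mathscr M_\nu$. Both hold initially.

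By (2.1), the means in step 2 lie in $\mathscr M_{34\beta}$. Apply Lemmas 2.2 and 2.3 to the original system with parameter $34\beta$. They show that the new $Z$ has at most $3n^2$ points. This argument uses only the existence of that walk, which is never run.

Fix $z$ in the old $Z$, and note that $\nu\le\beta$. By Lemmas 2.4 and 2.2, a sample from step 1 falls within $11\beta$ of any given point of $\mathscr M_\nu$ in the $\theta$-ball about $z$, with probability at least $1/(3n^2)$. By Lemma 2.3, $O(n^2\log(n/p'))$ samples cover all these points within $33\beta$, except with probability $p'$.

A sample within $33\beta$ of $\mathscr M_\nu$ survives step 2 and moves by at most $34\beta$. The new covering radius is thus at most $(33+34+340)\beta<\theta/2$.

There are $O(\log(2+\|S\|/\nu^2))$ levels. Choose $p'$ to be $p$ divided by $3n^2$ times their number. Since $\Theta/\beta$ is an absolute constant, every walk that is run has $O(\log n)$ steps. ∎

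### 2.4. Proof of Theorem 1.4

We first refine the cover from Proposition 2.1, and then attach vectors to its points. Both steps minimize a convex Lipschitz function over density matrices to a given additive accuracy, which takes polynomial time [9].

*Proof.* Fix $\nu>0$ and put $\eta'=\eta/18$, $\beta=\eta'\nu/9$ and $\theta=1001\nu$. Take a center from Proposition 2.1 and translate it to the origin. The vectors $w$ with $s(w)\le\nu$ whose means it covers satisfy $w^*Sw\le\theta^2$.

Set $\lambda=\beta^2/\theta^2$ and $t=2\theta^2\beta^{-4}\log n$. For $y\in\mathbb R^d$, compute a density matrix $G$ minimizing
$$\|\mu(G)-y\|^2+\lambda\operatorname{tr}GS$$
to within $\beta^2$, and put $m(y)=\mu(G)$.

Fix $w$ as above, let $\mu=\mu(w)$, and suppose first that $y=\mu+g/\sqrt t$ with $g$ standard Gaussian. Comparing $G$ with $ww^*$ gives
$$\|m(y)-\mu\|^2\le\lambda_{\max}\Big(\tfrac2{\sqrt t}H(g)-\lambda S\Big)-\tfrac2{\sqrt t}\langle g,\mu\rangle+2\beta^2 .$$
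After multiplication by $t\lambda/2$, the matrix on the right has expected trace exponential at most $n$, by (2.2). Its expected largest eigenvalue is therefore at most $2\log n/(t\lambda)=\beta^2$. Hence $\mathbb E\|m(y)-\mu\|^2\le3\beta^2$, and $\|m(y)-\mu\|\le3\beta$ with probability at least $2/3$.

Now draw $y=g/\sqrt t$ instead. The likelihood ratio between the two laws has second moment $e^{t\|\mu\|^2}$. By Cauchy–Schwarz, the same event has probability at least $\frac49e^{-t\theta^2}=n^{-O(1/\eta^4)}$. Apply Lemma 2.3 at every center and undo the translations. We obtain a list of points whose balls of radius $9\beta=\eta'\nu$ cover $\mathscr M_\nu$.

For each listed point $m$, minimize
$$f(G)=\operatorname{tr}GS(m)+4\nu\|\mu(G)-m\|$$
over density matrices to within $\eta'\nu^2$. Add an orthonormal eigenbasis of the resulting $G$ to $W$.

Suppose $\operatorname{res}(z)=\operatorname{res}(w,z)\le\nu$. Choose a listed $m$ within $\eta'\nu$ of $\mu(w)$. Then $\|m-z\|\le2\nu$, and comparison with $ww^*$ gives $f(G)\le s(w)^2+6\eta'\nu^2$. Therefore
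$$\begin{aligned}\operatorname{tr}GS(z)&=\operatorname{tr}GS(m)+2\langle\mu(G)-m,m-z\rangle+\|m-z\|^2\\&\le f(G)+\|\mu(w)-z\|^2+3\eta'\nu^2\\&\le\operatorname{res}(z)^2+\tfrac\eta2\nu^2 .\end{aligned}$$
Some eigenvector of $G$ has squared residual at most this value.

Do this for $\nu=\nu_0,2\nu_0,\dots$, through the first value exceeding $2\|S\|^{1/2}/\eta$, with total failure probability at most $0.01$. The smallest of these $\nu$ with $\operatorname{res}(z)\le\nu$ equals $\nu_0$ or is less than $2\operatorname{res}(z)$. Either case gives the claimed bound.

If there is no such $\nu$, any unit vector suffices. Indeed, by (2.1), every $\operatorname{res}(w,z)$ is within $\|S\|^{1/2}$ of $\|z\|$. So we add one arbitrary unit vector to $W$. ∎

**Remark 2.5.** Polynomial dependence on $1/\eta$ should not be expected. For a $k$-regular graph with clique number $\omega$, take one matrix $e_ie_j^T+e_je_i^T$ for each edge. Then $S=kI$, and the Motzkin–Straus theorem [17] gives $\min_z\operatorname{res}(z)^2=k-2+2/\omega$. Computing $\omega$ is NP-hard for complements of cubic graphs [8]. Hence so is approximating this minimum within a factor $1+n^{-4}$.

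## 3. A computable Bauer–Fike bound

We return to (1.1). The slices of $\mathcal Y$ are not Hermitian, and we do not know the factor matrices that would normalize them. We instead solve a semidefinite relaxation of the JGE equations. Every feasible point obeys a Bauer–Fike bound in the unknown basis. The same point defines a Hermitian system, from which Section 2 extracts a JGE value.

### 3.1. A relaxation using all coordinate subpencils

For $v=(v_1,\dots,v_K)\in(\mathbb K^R)^K$ define
$$q_v(\mathcal M)=\sum_{k<l}\|M_kv_l-M_lv_k\|^2 .$$
If $v_k=c_kx$ with $\|c\|=1$, this is the sum of the squared residuals of all coordinate subpencils. By Lagrange's identity it equals $\min_y\sum_k\|M_kx-c_ky\|^2$.

We replace $vv^*$ by a positive semidefinite matrix $\rho=[\rho_{kl}]$ over $\mathbb K$ with $R\times R$ blocks. If $\rho=\sum vv^*$, set $q_\rho=\sum q_v$, which depends linearly on $\rho$. Also define
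$$X=\sum_k\rho_{kk},\qquad\rho^\Gamma=[\rho_{lk}]_{k,l},\qquad\rho[w]=[w^*\rho_{kl}w]_{k,l},\qquad\rho(F)=\sum_{k,l}F_{lk}\rho_{kl}.$$
Here $w\in\mathbb K^R$ and $F$ is a Hermitian $K\times K$ matrix. We have $\rho[w]\succeq0$ and $w^*\rho(F)w=\operatorname{tr}(F\rho[w])$. Call $\rho$ **admissible** if
$$\rho\succeq0,\qquad\rho^\Gamma\succeq0,\qquad\operatorname{tr}\rho=1,\qquad q_\rho(\mathcal Y)\le4\nu^2 .$$

For a nonzero $P\succeq0$ and a unit $u$, put $\chi(P,u)=(1-u^*Pu/\operatorname{tr}P)^{1/2}$. This is a weighted root mean square of the chordal distances from $u$ to the eigenvectors of $P$. Minkowski's inequality gives
$$|\chi(P,u)-\chi(P,u')|\le\chi(u,u')\le\chi(P,u)+\chi(P,u').\tag{3.1}$$

**Lemma 3.1.** *Let $\rho$ be admissible, and put $P_r=\rho[\bar b_r]$ and $\omega_r=\operatorname{tr}P_r$. Then $\sum_r\omega_r>0$ and*
$$\sum_{r:\,\omega_r>0}\omega_r\,\chi(P_r,c_r)^2\le9\epsilon^2\sum_r\omega_r .\tag{3.2}$$
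*In particular, some index $r$ has $P_r\ne0$ and $\chi(P_r,c_r)\le3\epsilon$.*

We call such an index **good** for $\rho$.

*Proof.* Expanding the squares gives
$$q_\rho(\mathcal M)=\sum_k\operatorname{tr}(M_kXM_k^*)-\operatorname{tr}\big([M_1\cdots M_K]\,\rho^\Gamma\,[M_1\cdots M_K]^*\big)\le\|\mathcal M\|_{[2]}^2 .\tag{3.3}$$
Since $q_\rho^{1/2}$ is a seminorm, $q_\rho(\mathcal T)\le(2\nu+\nu)^2=9\nu^2$.

For a vector $v$, let $\zeta_r=(b_r^Tv_k)_k\in\mathbb K^K$. Then $T_kv_l-T_lv_k$ is $A$ times the vector with entries $c_{kr}\zeta_{r,l}-c_{lr}\zeta_{r,k}$. Lagrange's identity yields
$$q_v(\mathcal T)\ge\sigma_{\min}(A)^2\sum_r\big(\|\zeta_r\|^2-|c_r^*\zeta_r|^2\big).$$
Sum this over a decomposition $\rho=\sum vv^*$. The matrices $\zeta_r\zeta_r^*$ sum to $P_r$, so the left side of (3.2) is at most $9\nu^2/\sigma_{\min}(A)^2$. Finally, $\sum_r\omega_r=\operatorname{tr}(B^TX\bar B)\ge\sigma_{\min}(B)^2$. ∎

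We localize $\rho$ by linear matrix inequalities. For a unit $u$ and $b>0$, let $F_{u,b}=b^2I-(I-uu^*)$. Say that $\rho$ is **inside** $(u,b)$ if $\rho(F_{u,b})\succeq0$, and **outside** $(u,b)$ if $\rho(-F_{u,b})\succeq0$. These conditions imply $\chi(\rho[w],u)\le b$ and $\chi(\rho[w],u)\ge b$, respectively, for every $w$ with $\rho[w]\ne0$. In particular they apply to the unknown vectors $\bar b_r$.

Put $\tau_0=\nu/(\|\mathcal Y\|_F+\nu)$. For unit $x$ we have $\sum_k\|T_kx\|^2\ge\sigma^2$. Hence $\sigma\le\|\mathcal Y\|_F+\nu$, and so $\tau_0\le\epsilon$.

**Lemma 3.2.** *Let at most $R$ Hermitian matrices $F_j$ of norm $O(1)$ be given. In time polynomial in $R$, $K$ and $\log(2/\tau_0)$, a search either returns an admissible $\rho$ with all $\rho(F_j)\succeq0$, or fails. It does not fail if some $c\in\Lambda_\nu(\mathcal Y)$ satisfies $c^*F_jc\ge\tau_0^2$ for all $j$.*

*Proof.* Let the unit vector $x$ witness $c\in\Lambda_\nu(\mathcal Y)$. Put $X_0=(1-\tau_0^2)xx^*+\tau_0^2I/R$ and $\rho_0=[c_k\bar c_lX_0]$. Both $\rho_0$ and $\rho_0^\Gamma$ are density matrices. Using (3.3),
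$$q_{\rho_0}(\mathcal Y)\le\nu^2+\tau_0^2\|\mathcal Y\|_F^2\le2\nu^2,\qquad\rho_0(F_j)\succeq\tau_0^4I/R .$$
The linear maps $\rho\mapsto q_\rho(\mathcal Y)/\nu^2$ and $\rho\mapsto\rho(F_j)$ have norms polynomial in $R$, $K$ and $1/\tau_0$. Mixing $\rho_0$ with an inverse polynomial amount of $I/(RK)$ therefore gives inverse polynomial slack in every inequality.

Thus the feasible set contains a ball of inverse polynomial radius among the Hermitian matrices of trace one. It lies in the Frobenius unit ball, and eigenvectors supply separating hyperplanes. The ellipsoid method [9] finds a feasible point in the stated time. ∎

### 3.2. From a feasible point to a Hermitian system

**Lemma 3.3.** *Given an admissible $\rho$, $\tau\in[\tau_0,1]$ and $0<p<1$, one can compute in polynomial time a list of at most $3R^2$ unit vectors in $\mathbb K^K$. With probability at least $1-p$, it contains a vector within $2002\tau$ of each unit $c$ for which some $w$ has $\rho[w]\neq0$ and $\chi(\rho[w],c)\le\tau$.*

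*Proof.* We first recall why $\rho\preceq I_K\otimes X$; compare [13]. Given $v$ and $k<l$, test $\rho^\Gamma\succeq0$ on the vector with $v_l$ in block $k$, $-v_k$ in block $l$, and zeros elsewhere. Summing over $k<l$ gives
$$\sum_{k,l}\big(v_k^*\rho_{ll}v_k-v_k^*\rho_{kl}v_l\big)\ge0,$$
which is the desired inequality.

Choose $U$ with the same range as $X$ and with $U^*XU=I$. Put $\tilde\rho=[U^*\rho_{kl}U]$. Then $0\preceq\tilde\rho\preceq I$ and $\sum_k\tilde\rho_{kk}=I$.

Let $E_1,\dots,E_d$ be a Frobenius orthonormal basis of the Hermitian $K\times K$ matrices over $\mathbb K$. Use it to identify this space with $\mathbb R^d$, and set $H_i=\tilde\rho(E_i)$. Over $\mathbb C$,
$$\sum_iH_i^2=\sum_{k,l}\tilde\rho_{kl}\tilde\rho_{lk}=\sum_k(\tilde\rho^2)_{kk}\preceq\sum_k\tilde\rho_{kk}=I .$$
Over $\mathbb R$, the basis extends to a complex Hermitian one, so the sum is no larger. Thus $(H_1,\dots,H_d;I)$ is a system of order $R$.

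The matrix $\rho[w]$ depends only on the projection of $w$ onto the range of $X$. Hence $P=\rho[w]/\operatorname{tr}\rho[w]$ equals $\tilde\rho[w']=\mu(w')$ for some unit $w'$. By (2.1),
$$\operatorname{res}(w',cc^*)^2=2-2c^*Pc\le2\tau^2 .$$
Proposition 2.1, applied at level $\sqrt2\tau$, therefore produces a point $m$ with $\|m-cc^*\|_F\le1001\sqrt2\,\tau$.

For each point $m$ produced, list a unit eigenvector $u$ for its largest eigenvalue. Since $uu^*$ is a nearest rank one projector to $m$,
$$\sqrt2\,\chi(u,c)=\|uu^*-cc^*\|_F\le2\|m-cc^*\|_F.\qquad∎$$

### 3.3. Proof of Theorem 1.1

The list from Lemma 3.3 may contain vectors far from every JGE value. We reject these with an inside constraint. Outside constraints force each round to find a new part of the spectrum.

> **Algorithm 2 (joint spectrum).** For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, while $\tau<1$, set $\alpha=2002\tau$ and $Z=\emptyset$, and repeat the following.
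>
> 1. Search for an admissible $\rho$ outside $(z,9\alpha)$ for all $z\in Z$. If the search fails, return $Z$ and $\theta=10\alpha$.
> 2. If $|Z|=R$, pass to the next $\tau$. Otherwise compute the list of Lemma 3.3 with $p=1/(100R)$.
> 3. Add to $Z$ the first listed $u$ such that $\chi(u,z)>6\alpha$ for all $z\in Z$ and the search for an admissible matrix inside $(u,2\alpha)$ succeeds. If there is none, pass to the next $\tau$.
>
> If nothing has been returned, return any one unit vector and $\theta=1$.

*Proof.* There are $O(\log(2/\tau_0))$ values of $\tau$, each with at most $R+1$ rounds. The time bound follows from Lemmas 3.2 and 3.3.

*Item 1.* The claim is trivial for the final fallback, so suppose step 1 returns. If some $c\in\Lambda_\nu(\mathcal Y)$ had $\chi(c,z)>10\alpha$ for all $z\in Z$, then $-c^*F_{z,9\alpha}c\ge19\alpha^2\ge\tau_0^2$. By Lemma 3.2 the search would not have failed.

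For each $u\in Z$, step 3 found an admissible matrix inside $(u,2\alpha)$. Let $r(u)$ be a good index for that matrix. By (3.1),
$$\chi(u,c_{r(u)})\le2\alpha+3\epsilon\le\theta+3\epsilon .\tag{3.4}$$

*Item 2.* Consider the first $\tau$ in the doubling sequence with $\tau\ge3\epsilon$. Since $\tau_0\le\epsilon$, we have $\tau<6\epsilon$. If the algorithm stops earlier, or if $\tau\ge1$, then $\theta\le20020\tau$. Otherwise, assume that the at most $R$ calls of Lemma 3.3 at this $\tau$ succeed. This has probability at least $0.99$. We show that the algorithm does not pass to the next $\tau$.

By (3.4), each $z\in Z$ is within $3\alpha$ of $c_{r(z)}$. The elements of $Z$ are more than $6\alpha$ apart, so the indices $r(z)$ are distinct.

Suppose step 1 finds $\rho$, and let $r$ be good for $\rho$. By (3.1),
$$\chi(c_r,z)\ge\chi(P_r,z)-\chi(P_r,c_r)\ge9\alpha-3\epsilon\ge8\alpha\qquad(z\in Z).$$
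So $r$ is none of the $r(z)$, and $|Z|<R$.

The list contains a vector $u$ with $\chi(u,c_r)\le\alpha$. It is at distance at least $7\alpha$ from $Z$. Also $c_r^*F_{u,2\alpha}c_r\ge3\alpha^2\ge\tau_0^2$, so its inside search succeeds. Hence step 3 adds a vector.

The loop must therefore end in step 1, with $\theta=20020\tau<120120\,\epsilon$. ∎

*Proof of Corollary 1.2.* Let $\lambda_r\in\mathbb K^d$ be the joint eigenvalues, and put $L=\|\sum_kM_k^*M_k\|^{1/2}+\nu$. Testing on a joint eigenvector shows that $\|\lambda_r\|\le L$.

Apply Theorem 1.1 to the slices $LI,M_1,\dots,M_d$. With $\ell_r=\|(L,\lambda_r)\|$, the factors are $A=U\operatorname{diag}(\ell_r)$, $B=U^{-T}$ and $c_r=(L,\lambda_r)/\ell_r$. Thus $\epsilon\le\|U\|\|U^{-1}\|\nu/L$.

Replace each output by a nearest line of the form $\operatorname{span}(L,\lambda)$ with $\|\lambda\|\le L$, and return $\lambda$. This at most doubles its chordal distance to each $c_r$. By Lagrange's identity, two such lines have chordal distance at least $\|\lambda-\lambda'\|/(2L)$. The Hausdorff error is therefore $O(L\epsilon)$. ∎

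### 3.4. Rank one terms

*Proof of Corollary 1.3.* Search for an admissible matrix inside $(z,2\theta)$, once for $\mathcal Y$ and once for the tensor with slices $Y_k^T$. Let $X$ and $X'$ be their sums of diagonal blocks. Choose unit vectors $p,p'$ maximizing $|p'^T(X'^{1/2})^T\mathcal Y(z)X^{1/2}p|$. Set $x=X^{1/2}p$, $y=X'^{1/2}p'$ and
$$\hat{\mathcal T}_z=\frac{\mathcal Y(z)x\otimes\mathcal Y(z)^Ty\otimes z}{y^T\mathcal Y(z)x}.$$
If a search fails or the denominator vanishes, set $\hat{\mathcal T}_z=0$.

Under the hypotheses, both searches succeed by Lemma 3.2. Put $\zeta=\epsilon/\delta_r$. It is small when $\gamma'$ is large, and both $\epsilon$ and $\theta$ are $O(\zeta)$.

For $j\ne r$ with $P_j\ne0$, (3.1) gives $\chi(P_j,c_j)\ge\delta_r-3\theta\ge\delta_r/2$. By (3.2),
$$\sum_{j\ne r}\omega_j\le36\zeta^2\sum_j\omega_j .$$
Now $\omega_j$ is the squared norm of row $j$ of $B^TX^{1/2}$. After scaling to Frobenius norm one, this matrix is therefore $e_rg^T+O(\zeta)$ for a unit vector $g$. Likewise $A^TX'^{1/2}$ is a multiple of $e_rg'^T+O(\zeta)$ for a unit vector $g'$.

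Write $\mathcal Y(z)=ADB^T$. Then $\|D-\operatorname{diag}(z^*c_j)\|\le\epsilon$. Put $\phi=z^*c_r$, so that $|\phi|=1-O(\zeta)$. The matrix defining $p,p'$ is a multiple of $\phi g'g^T+O(\zeta)$. Hence $|g^Tp|$ and $|g'^Tp'|$ are at least $1-O(\zeta)$.

Rescaling $x$ and $y$ does not change $\hat{\mathcal T}_z$. We may thus assume $B^Tx=e_r+O(\zeta)$ and $A^Ty=e_r+O(\zeta)$. Then
$$\hat{\mathcal T}_z\cdot_1A^{-1}\cdot_2B^{-1}=\frac{(\phi e_r+O(\zeta))\otimes(\phi e_r+O(\zeta))\otimes z}{\phi+O(\zeta)}=e_r\otimes e_r\otimes\phi z+O(\zeta).$$
Finally, $\|\phi z-c_r\|=\chi(z,c_r)=O(\zeta)$. ∎

If $\theta\le\gamma\epsilon$ and all $\delta_r\ge\gamma'\epsilon$, where $\gamma'>2\gamma$, then $Z$ has exactly one point for each $r$. The corollary then recovers the whole CPD.

## 4. All subpencils vs. one subpencil

We now work over $\mathbb R$ and determine, up to logarithms, how much noise the best two-cluster split of a subpencil is guaranteed to survive. Subpencils are $\mathcal T\cdot_3V^T$, where $V\in\mathbb R^{K\times2}$ has orthonormal columns.

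**Proposition 4.1.**

1. *Suppose $\delta=\min_{r\ge2}\chi(c_1,c_r)>0$. There is a unit vector $u\perp c_1$ such that, whenever $\|\mathcal N\|_{\rm sp}<\sigma\delta/(3R)$, the polynomial $\det(\mathcal Y(u)+t\,\mathcal Y(c_1))$ has exactly one root in $|t|<\delta/(2R)$ and none on the boundary circle.*
2. *For large $R$ and $K=\lceil24\log R\rceil$, there is a tensor $[\![I,I,C]\!]$ with $\chi(c_r,c_j)\ge1/2$ for all $r\ne j$ and with the following property. In every regular subpencil, all angles between consecutive eigenvalues are $O(\log^2R/R)$. For every such subpencil and every partition of its eigenvalues into two clusters, a perturbation of Frobenius norm $O(\log^2R/R)$ makes the clusters meet.*

*Proof.* *Item 1.* Bang's theorem [1] says that planks covering a unit ball have total width at least $2$. Apply it in $c_1^\perp$ to the $R-1$ centered planks of width $2/R$ normal to the projections of $c_2,\dots,c_R$. These projections have length at least $\delta$. We obtain a unit $u\perp c_1$ with $|u^Tc_r|\ge\delta/R$ for $r\ge2$.

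On the circle $|t|=\delta/(2R)$, the matrix
$$\mathcal T(u)+t\,\mathcal T(c_1)=A\operatorname{diag}(u^Tc_r+t\,c_1^Tc_r)B^T$$
has smallest singular value at least $\sigma\delta/(2R)$. Inside the circle, its determinant has only the simple root $t=0$. The noise changes the matrix by at most $\frac54\|\mathcal N\|_{\rm sp}<\sigma\delta/(2R)$. So no root crosses the circle as the noise is scaled from $0$ to $\mathcal N$.

*Item 2.* Draw the $c_r$ independently and uniformly from the sphere. Since $\Pr(|c_r^Tc_j|>1/2)\le2e^{-K/8}$, the separation holds with probability at least $1-1/R$.

The double wedges $\{c:(u^Tc)(u'^Tc)<0\}$ form a class of Vapnik–Chervonenkis dimension $O(K)$. By the $\varepsilon$-net theorem [10], with probability at least $1-1/R$, every double wedge containing no $c_r$ has measure $O(K\log R/R)$. A gap of angle $\varphi$ in any subpencil gives an empty double wedge of measure $\varphi/\pi$. This bounds all the gaps.

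In any partition, two consecutive eigenvalues $V^Tc_r$ and $V^Tc_j$ lie in different clusters. Changing $c_r$ by at most the sine of their angle makes them coincide. ∎

For the tensor in item 2, the radius given by [7, Theorem 3.1] for two or more clusters is $O(\log^2R/R)$ for every subpencil. The combination of $\lfloor K/2\rfloor$ pencils in [7, Corollary 3.5] gives $O(\log^{5/2}R/R)$. Corollary 1.3 recovers every term of the same tensor under noise of constant unfolding norm.

**Remark 4.2.** No method improves the order of Theorem 1.1. Let $K\ge3$, $\epsilon\le1/2$ and $A=B=\sqrt\sigma I$. Take two tensors which differ only in $c_1$ and $c_1'$, with $\|c_1-c_1'\|=2\epsilon$ and all other $c_r$ orthogonal to both. Their midpoint is within $\nu$ of each. Their spectra have Hausdorff distance $2\epsilon\sqrt{1-\epsilon^2}\ge\sqrt3\,\epsilon$. Any output is therefore at distance at least $\sqrt3\,\epsilon/2$ from one of them.

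## 5. Conclusion

The closing of pencil gaps at high rank limits what a single split can guarantee, but it does not limit the computation of the joint spectrum. When two factor matrices are invertible, the set of JGE values can be found in polynomial time to Bauer–Fike accuracy, with a constant independent of the rank and the number of slices. If both unfoldings of the noise are bounded, each sufficiently isolated JGE value also yields its rank one term. For Hermitian matrices, the same recursion approximates the joint pseudospectra with no assumption on rank or commutation.

Theorem 1.1 locates the spectrum as a set. It does not determine the multiplicity or the eigenspace of an unresolved cluster. The constants are large, the semidefinite programs have order $RK$, and we have not analyzed rounding errors or run experiments. Whether a method with the cost of GESD can reach the same accuracy remains open.
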